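# Regret lower bounds for continuous-time episodic Markov decision processes with a digital clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far square-root regret for episodic continuous-time Markov decision processes survives when jump times are rounded to a grid of step $\Delta$. With horizon $H$ and rates at most $\lambda_{\max}$, every algorithm has worst-case regret of order at least $K\min\{H,\lambda_{\max}\Delta^2/\ln K\}$ over $K$ episodes, even though it sees and acts at every jump. We match this bound up to logarithmic factors once $K$ exceeds a polynomial in the parameters. Learning therefore breaks down at the resolution $\sqrt{H/\lambda_{\max}}$, whereas an agent who knows the model loses only $O(\Delta)$ per episode.

## 1 Introduction

A reinforcement learning (RL) agent in a continuous-time Markov decision process (CTMDP) must learn where the process jumps and how long it waits before jumping. The waiting times are learned from a clock. In service or maintenance records, events often appear in their true order, but with timestamps rounded to the second, hour or day.

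Gao and Zhou (2022a) proved an $\tilde O(\sqrt K)$ regret bound for $K$ episodes of a tabular CTMDP. The bound is polynomial in the model parameters, including the horizon $H$ and the largest rate $\lambda_{\max}$. Their algorithm reads holding times exactly. In their Section 2.2 they note that the error caused by a time step $\Delta$ is hard to express in these parameters, and that it is unclear how to choose $\Delta$. Their lower bound uses known rates, so it does not measure the cost of learning them.

In this paper we settle the question, up to logarithmic factors, for a mild form of discretization. The agent still sees every jump and acts at once, and only the timestamps are rounded. Our main result, Theorem 1, is a regret lower bound, and Theorem 2 complements it. Given enough states and polynomially many episodes, they show that the minimax regret is

$$\tilde\Theta\big(K\min\{H,\ \lambda_{\max}\Delta^2\}\big).$$

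One might expect the critical resolution to be $1/\lambda_{\max}$, where single holding times become unmeasurable, or $H$, where the deadline becomes invisible. It is their geometric mean. Three issues arise in proving this.

- **(a)** A long chain of fast exponential stages is nearly deterministic. It stays in step with the clock for a time of order $\lambda_{\max}\Delta^2$, and can hide all its reward between ticks. This gives the lower bound.
- **(b)** An optimal policy depends on the exact remaining time, and rounding errors could accumulate over many decisions. We construct a virtual clock that has exactly the right law and does not drift from the real one.
- **(c)** A policy that reacts to ticks can bias its own data. Our algorithm for coarse clocks therefore ignores the clock while exploring. Some rates still cannot be estimated, and we control their total effect by linear constraints.

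The mechanism in (a) is a form of aliasing. Aliasing is classical for Markov chains seen only at grid times (Singer and Spilerman 1976), and programs that run between ticks are known to bias periodic profilers (McCanne and Torek 1993). Here the whole jump sequence is observed, and the question is how long exponential holding times can sustain the effect. The construction in (b) draws on the exchange argument behind Burke's theorem (Burke 1956) and on band-limited quantization theory (Widrow and Kollár 2008). Our algorithms use optimism as in Jaksch et al. (2010), and elimination by moment conditions as in Jiang et al. (2017) and Sun et al. (2019).

Several other studies concern time discretization. For known models, Fearnley et al. (2010) bound approximation errors interval by interval, and Zhong and Ouyang (2026) find the first-order cost of freezing actions between grid times. Guo et al. (2026) bin time in order to learn time-varying models with a known Poisson rate. Zhang et al. (2023) and Zhao et al. (2025) study measurement frequency for continuous-state systems. The average-reward bounds of Gao and Zhou (2022b) assume exact holding times. We know of no earlier regret bound for unknown rates and rounded timestamps.

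Section 2 formulates the problem, and Section 3 describes two algorithms. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions.

## 2 Episodic RL with a Digital Clock

We use the model of Gao and Zhou (2022a), with $S$ states, $A$ actions, horizon $H$ and initial state $x_0$. At a state–action pair $z$, the process earns reward at rate $r(z)$ for an exponential time with rate $\lambda(z)$ and mean $m(z)=1/\lambda(z)$. It then jumps to $y$ with probability $p(y|z)$, and a new action is chosen. Put $q(y|z)=\lambda(z)p(y|z)$. Let $z_n=(x_n,a_n)$ be the $n$th pair, $\tau_n$ its holding time, and $t_n=\sum_{i<n}\tau_i$.

**Assumption 1.** For all $z$, $r(z)\in[0,1]$ and $0<\lambda_{\min}\le\lambda(z)\le\lambda_{\max}$. Also, $\lambda_{\max}H\ge2$ and $H/\Delta$ is a positive integer.

Policies may be randomized and may use all states and actions seen so far. We distinguish three kinds.

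- A *timed* policy also sees the jump times $t_n$.
- A *digital* policy sees only their readings $\lfloor t_n/\Delta\rfloor$. The multiples of $\Delta$ are the *ticks*.
- A *blind* policy uses no time information.

A learning algorithm plays a digital policy $\pi_k$ in episode $k$, and its data are the states, actions and readings. It knows $r$, $K$ and the constants in Assumption 1, but not $\lambda(\cdot)$ or $p$. It does not see accumulated rewards, which would act as an exact clock. With $\mathcal C$ the class of models satisfying Assumption 1, the minimax regret is

$$R_\Delta(K)=\inf_{\mathbf{algo}}\ \sup_{\mathcal M\in\mathcal C}\ \mathbb E\sum_{k=1}^K\big[V^*(x_0,H)-V^{\pi_k}(x_0,H)\big].$$

Here $V^*$ is the optimal value over timed policies, the benchmark of Gao and Zhou. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Model-based facts

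Let $Q^*(z,t)$ be the optimal value at pair $z$ with time $t$ remaining. The Bellman equation is

$$Q^*(z,t)=r(z)\,\mathbb E[\tau\wedge t]+\mathbb E\,V^*(Y,(t-\tau)^+),\qquad V^*(x,t)=\max_aQ^*((x,a),t),$$

where $\tau\sim\exp(\lambda(z))$, $Y\sim p(\cdot|z)$ and $V^*(\cdot,0)=0$. It has a unique bounded solution, and the greedy policy is optimal (Mamer 1986; Huang and Guo 2011). Telescoping gives, for any policy,

$$V^*(x_0,H)-V^\pi(x_0,H)=\mathbb E\sum_n\big[V^*(x_n,(H-t_n)^+)-Q^*(z_n,(H-t_n)^+)\big].\tag{1}$$

We also use the *basic coupling* of one policy in two models with rates $q,q'$. While the two runs agree and are at $z$, they separate at rate at most $\|q(\cdot|z)-q'(\cdot|z)\|_1$. In particular, $V^*$ is continuous in the model.

### 2.2 Running a timed policy without exact times

Fix a model and a timed policy $\pi$. An agent can generate *virtual* holding times $\tilde\tau_n$ and feed $\pi$ the times $\tilde t_n=\sum_{i<n}\tilde\tau_i$. If each $\tilde\tau_n$ is a fresh exponential variable with mean $m(z_n)$, we obtain the *blind version* of $\pi$. Its virtual time drifts away from real time. A digital clock suffices to stop the drift.

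**Proposition 1.** *For every model in $\mathcal C$ and timed policy $\pi$, there is a digital policy $\pi^\Delta$ with the following properties in that model.*

1. *The sequence $(z_n)$ has the same law under $\pi^\Delta$ and $\pi$.*
2. *Let $J_T$ be the expected reward on $[0,T]$ when sojourn $n$ pays at any rate $r_n=r_n(z_0,\dots,z_n)\in[0,1]$. For every $T>0$,*
$$J_T(\pi^\Delta)\ge J_T(\pi)-C\min\{\Delta,\lambda_{\max}\Delta^2\}.$$

We call $\pi^\Delta$ the *digital version* of $\pi$. Both versions are defined on all histories, so they can be built for one model and run in another.

## 3 The Algorithms

In this section and in Section 5 we measure time in ticks. Thus $\Delta=1$, $H$ is an integer, and we write $\bar\lambda$ for the largest rate in these units. Candidate models range over the members of $\mathcal C$ with the known reward function. The size of the problem is the unit-free quantity

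$$\Gamma=S+A+H/\Delta+\lambda_{\max}H+1/(\lambda_{\min}\Delta).$$

**Algorithm 1 (fine clock).** At each tick $j<H$, note the occupied pair $z$. Record the destination of the first jump before tick $j+1$, or that there was none. Destination $y$ has probability $\theta(y|z)=(1-e^{-\lambda(z)})p(y|z)$.

Let $n_k(z)$ count the records for $z$ before episode $k$, let $\hat\theta_k$ be their frequencies, and put $\iota=\ln(2S^2AK^2H/\Delta)$. In episode $k$:

1. Choose a model of largest optimal value subject to
$$\|\theta'(\cdot|z)-\hat\theta_k(\cdot|z)\|_1\le\sqrt{2S\bar\lambda\iota/n_k(z)}+S\iota/n_k(z)\quad\text{whenever }n_k(z)>0.$$
2. Play the digital version of its optimal policy.

When $\bar\lambda$ is large, almost every such record contains a jump, so the records say little about the rates. For this case, fix a large absolute constant $C_0$ and set

$$\epsilon=\Gamma^{-C_0},\qquad d=\lceil\log_2(2H/\epsilon^2)\rceil,\qquad L=\lceil4d\bar\lambda\rceil+d.$$

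For a blind policy $\beta$, define the following expectations in the true model.

- $N(z,y)$ is the number of jumps from $z$ to $y$ in $[0,H]$, and $N(z)=\sum_yN(z,y)$.
- $N^-(z)$ and $N^+(z)$ are the numbers of jumps out of $z$ in $[0,L]$ and $(L,H]$.
- $T^+(z)$ is the time spent at $z$ in $[L,H]$.

The *residuals* of a candidate $(p',m')$ under $\beta$ are

$$N(z)p'(y|z)-N(z,y),\qquad N^+(z)m'(z)-T^+(z),\qquad\sum_zN^-(z)m'(z)-L.\tag{2}$$

They vanish at the true model, because expected jump counts equal rates times expected occupation times.

**Algorithm 2 (coarse clock).** Repeat the following for at most $\lceil1/\epsilon\rceil$ rounds.

1. Choose a model $\mathcal M'$ of largest optimal value that meets all stored constraints. Let $\pi'$ be its optimal policy, and $\beta$ the blind version of $\pi'$ built for $\mathcal M'$.
2. Run $\beta$ for $\Gamma^C\ln(2K)$ episodes and estimate the coefficients in (2), as described in Section 5.3.
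3. If all estimated residuals of $\mathcal M'$ lie in $[-\epsilon,\epsilon]$, stop. Otherwise, require future candidates to have all of this round's estimated residuals in $[-\epsilon^2,\epsilon^2]$.

After stopping, play the following *final policy* in every episode. Follow $\beta$ until tick $L$. Let $\tilde t$ be the virtual time at which the current pair was entered, and put $H'=(H-\tilde t)^+$. Let $\pi''$ be the timed policy that starts at this pair and follows $\pi'$ with time $H'$ remaining. From tick $L$ on, play the digital version of $\pi''$ built for $\mathcal M'$.

Either algorithm plays arbitrarily if it runs out of candidates or rounds. We make no claim of computational efficiency.

## 4 Main Results

The lower bound requires that $\mathcal C$ contain our examples.

**Assumption 2.** $A\ge2$, $S\ge2\lambda_{\max}H+2$ and $\lambda_{\min}\le1/H$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $K\ge1$,*
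$$R_\Delta(K)\ge cK\left[\min\{\Delta,\lambda_{\max}\Delta^2\}+\min\left\{H,\frac{\lambda_{\max}\Delta^2}{\ln(4K)}\right\}\right].$$

The first term is incurred even when the model is known, and Proposition 1 shows that it is then sharp. The second term is a cost of learning. When it dominates, the hard instances have known deterministic transitions, one meaningful decision, and rates within a factor of two of each other.

For example, take $H=1$, $\lambda_{\max}=n^3$ and $\Delta=1/n$. An agent who knows the model loses $O(1/n)$ per episode. With exact timestamps, the bound of Gao and Zhou gives small average regret after polynomially many episodes. With the digital clock, every learner has worst-case average regret of constant order for $e^n/4$ episodes.

**Theorem 2.** *Under Assumption 1, for every $K\ge1$,*
$$R_\Delta(K)\le CK\min\{\Delta,\lambda_{\max}\Delta^2\}+Ce^{2\lambda_{\max}\Delta}HS\sqrt{A\lambda_{\max}HK\iota},\tag{3}$$
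$$R_\Delta(K)\le CK\lambda_{\max}\Delta^2\ln\Gamma+H\Gamma^C\ln(2K).\tag{4}$$

Together with the trivial bound $R_\Delta(K)\le KH$, the theorems give the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *For all $K\ge\Gamma^C$,*
$$c\min\left\{H,\frac{\lambda_{\max}\Delta^2}{\ln K}\right\}\le\frac{R_\Delta(K)}K\le C\min\{H,\lambda_{\max}\Delta^2\ln\Gamma\}.$$
2. *Let $\Delta\asymp K^{-\alpha}$ with $\alpha>0$ and the other parameters fixed. Then $R_\Delta(K)=\tilde O(\sqrt K)$ if $\alpha\ge1/4$, and $R_\Delta(K)\asymp K^{1-2\alpha}$ if $\alpha<1/4$.*

**Remark 1.** The exponential factor in (3) cannot be replaced by a polynomial. By Theorem 1, average regret $\delta<cH$ requires $4K\ge\exp(c\lambda_{\max}\Delta^2/\delta)$. So when $1/\lambda_{\max}\ll\Delta\ll H$, reaching the known-model level $O(\Delta)$ takes exponentially many episodes in $\lambda_{\max}\Delta$. By (3), $e^{4\lambda_{\max}\Delta}\Gamma^C$ episodes suffice.

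## 5 Proofs

Recall that $\Delta=1$ in this section.

### 5.1 Preliminary lemmas

The first lemma supplies the analysis behind Proposition 1. We identify integrable functions with signed measures, and call $I_j=[j,j+1)$, $j\in\mathbb Z$, the *cells*.

Take parameters $1\le\ell\le s\le\sigma$, and let $\nu$ be the probability density proportional to $(1+|t|/\sigma)^{-4}$. A *weight* is a mixture of translates of $\nu$. Every weight satisfies

$$w(t+y)\le(1+|y|/\sigma)^4w(t).\tag{5}$$

For a signed measure $\xi$, put $\|\xi\|_w=\sup_j|\xi|(I_j)/w(I_j)$.

Fix a real even Schwartz function $\chi_1$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\chi(t)=\chi_1(t/\ell)/\ell,\qquad\mathcal R\xi=\xi-\chi*\xi,\qquad\nu^\circ=\chi*\nu.$$

If $\xi$ has a finite first moment, then $\mathcal R\xi$ has zero mass and zero first moment.

**Lemma 1.** *The following hold for every weight $w$, with $C$ independent of $\ell,s,\sigma$.*

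- *(i) $\|\mathcal R\xi\|_w\le C\|\xi\|_w$.*
- *(ii) If $\xi(I_j)=0$ for all $j$, then $\|\chi*\xi\|_w\le C\|\xi\|_w/\ell$. The same holds in total variation norm.*
- *(iii) Let $f$ be the density of a finite sum of independent exponential variables, with variance at least $s^2$. Then $\mathcal R(\xi*f)=\mathcal R\zeta$ for a measure $\zeta$ with $\|\zeta\|_{w*f}\le C(\ell/s)\|\xi\|_w$.*
- *(iv) Let $\sigma$ be large enough in terms of $\ell,s$. For any finite, possibly empty, family $m_i>0$ with $\sum m_i^2\le s^2$, the function $G=\prod_i(1+m_i\partial_t)\nu^\circ$ satisfies*
$$\tfrac34\le\frac{G(t)}{\nu(t+\sum m_i)}\le\tfrac54 .$$

**Proof of Lemma 1.** A unit interval meets at most two cells. Hence (5) gives, for any kernel $\psi$,

$$|\psi*\xi|(I_j)\le32\|\xi\|_w\,(|\psi|*w)(I_j),\qquad|\psi|*w\le w\int|\psi(y)|(1+|y|/\sigma)^4dy.\tag{6}$$

Taking $\psi=\chi$ proves (i).

For (ii), the distribution function $F$ of $\xi$ satisfies $|F|\le|\xi|(I_j)$ on $I_j$. So $\|F\|\le\|\xi\|$ in both norms. Now use $\chi*\xi=\chi'*F$ and $\int|\chi'(y)|(1+|y|/\sigma)^4dy\le C/\ell$.

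For (iii), the density $f$ is log-concave. Let $y_0$ be its mode and $a$ the length of the interval $\{f\ge f(y_0)/2\}$. Then $f(y_0)\le2/a$ and $f(y)\le2f(y_0)2^{-|y-y_0|/a}$. The variance is therefore at most $Ca^2$, so $a\ge cs$. By (5),

$$(w*f)(t)\ge cs\,f(y_0)\,w(t-y_0).$$

Let $|f'|$ be the variation measure of $f$. Integrating by parts on each side of $y_0$, and using $|w'|\le4w/\sigma$, we get

$$(w*|f'|)(t)\le2f(y_0)w(t-y_0)+\frac4\sigma(w*f)(t)\le\frac Cs(w*f)(t).$$

Put $\chi_0(t)=\chi(t/2)/2$ and $\zeta=\xi*(f-\chi_0*f)$. Since $\chi*\chi_0=\chi_0$, we have $\mathcal R\zeta=\mathcal R(\xi*f)$. Moreover,

$$w*|f-f(\cdot-y)|\le|y|(1+|y|/\sigma)^4\,w*|f'|.$$

Integrating against $|\chi_0(y)|\,dy$ gives $w*|f-\chi_0*f|\le C(\ell/s)\,w*f$. Now (iii) follows from (6).

For (iv), we have $G(\cdot-\sum m_i)=\psi*\nu$, where

$$\hat\psi(\omega)=\hat\chi(\omega)\prod_i(1+\mathrm i m_i\omega)e^{-\mathrm i m_i\omega}.$$

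Since $|(1+u)e^{-u}|\le e^{|u|^2/2}$ for complex $u$, the product is an entire function bounded by $e^{s^2|\omega|^2/2}$. Cauchy's estimates bound the first seven derivatives of the compactly supported $\hat\psi$ in terms of $\ell,s$ only. Hence $|\psi(y)|\le C_{\ell,s}(1+|y|)^{-7}$, and $\int\psi=1$. By (5), $|\nu(t-y)-\nu(t)|\le\sigma^{-1}(1+|y|)^4\nu(t)$. Thus $|\psi*\nu-\nu|\le C_{\ell,s}\,\nu/\sigma$. ∎

The next lemma shows that blind policies cannot hide time between ticks after time $L$.

**Lemma 2.** *Let $L<H$. For each $z$, there is a function of one episode's digital data that is bounded in absolute value by $H2^d$ and whose mean under any blind policy is within $H2^{-d}$ of $T^+(z)$.*

**Proof of Lemma 2.** Let $P(t)$ be the probability of being at $z$ at time $t$. Uniformize at rate $\bar\lambda$. The policy is blind, so the pairs occupied after successive Poisson events are independent of the event times. Therefore

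$$P(t)=\sum_n\alpha_n\varpi_t(n),\qquad\alpha_n\in[0,1],\qquad\varpi_t(n)=e^{-\bar\lambda t}(\bar\lambda t)^n/n!.$$

Direct summation gives

$$\sum_n\frac{\varpi_a(n)\varpi_b(n)}{\varpi_t(n)}=\exp\{\bar\lambda(a-t)(b-t)/t\}.$$

Differentiating $d$ times in each of $a,b$ at $t$ gives $\sum_n(\partial_t^d\varpi_t(n))^2/\varpi_t(n)=d!(\bar\lambda/t)^d$. By Cauchy–Schwarz,

$$|P^{(d)}(t)|\le(d\bar\lambda/t)^{d/2}\le2^{-d}\qquad\text{for }t\ge4d\bar\lambda .$$

For $L\le j<H$, interpolate $P$ at the $d$ ticks $j+1,j,\dots,j-d+2$. By the Lagrange remainder formula, the error on $I_j$ is at most $2^{-d}$. At $j+1+u$, with $u\in[-1,0]$, the interpolant is $\sum_{i<d}\binom{u+i-1}{i}\nabla^iP(j+1)$, where $\nabla$ is the backward difference. Its coefficients on the values of $P$ have absolute sum at most $2^d$.

Integrate over the cells, and replace each value $P(i)$ by the observed indicator that $z$ is occupied at tick $i$. ∎

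The last lemma says that a set reached in virtual time is also reached in real time with polynomially related probability. It is a decoupling inequality in the sense of de la Peña and Giné (1999).

**Lemma 3.** *Run the blind version of a timed policy in the model for which it was built. Let $N$ be the first index at which $z_N$ lies in a given set. For $T>0$ and integers $\bar n\ge1$,*
$$\mathbb P(\tilde t_N\le T,\ N\le\bar n)\le e(\bar n+1)\sqrt{\mathbb P(t_N\le T)}.$$

**Proof of Lemma 3.** Let $E$ be the event on the left, and condition on a virtual history in $E$. Then $t_N$ is a sum of $N$ independent exponential variables. Let $F$ be its distribution function and $\varphi(\theta)=\prod_{i<N}(1+\theta m(z_i))^{-1}$ its Laplace transform.

The function $F$ is log-concave. Rescaling the integral that defines it shows that $F(t)/t^N$ is nonincreasing. So $\theta_0=F'(T)/F(T)$ lies in $[0,N/T]$, and $F(t)\le F(T)e^{\theta_0(t-T)}$. For $j=\lceil\theta_0T\rceil+1\le\bar n+1$, this gives

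$$\varphi(j/T)=\frac jT\int_0^\infty e^{-jt/T}F(t)\,dt\le je^{2-j}F(T).$$

Since $\tilde t_N\le T$ on $E$,

$$\frac{1_E}{F(T)}\le e^2(\bar n+1)\sum_{j=1}^{\bar n+1}1_{\{N\le\bar n\}}\frac{e^{-j\tilde t_N/T}}{\varphi(j/T)}.$$

Each summand has mean at most one, by optional stopping of the martingale $e^{-\theta\tilde t_n}\prod_{i<n}(1+\theta m(z_i))$. Finally, $\mathbb P(E)^2\le\mathbb E[1_E/F(T)]\,\mathbb E[1_EF(T)]$, and the last factor is at most $\mathbb P(t_N\le T)$. ∎

### 5.2 Proof of Theorem 1

In both constructions below, unused states are unreachable and unused actions copy an existing action. The *sink* is a pair of zero-reward states that lead to each other at rate $\mu$.

*Step 1. The cost with a known model.* Let $\mu=1/(i+\frac12)$, where $i\ge0$ is the least integer for which $\mu\le\bar\lambda$. Since $\bar\lambda H\ge2$, we have $i\le H-1$. Also $\min\{2,\bar\lambda/3\}\le\mu\le2$.

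There are two waiting states, one of which is $x_0$, and all rates equal $\mu$. The action *wait* pays at rate $1/(e-1)$ and leads to the other waiting state. The action *stop* pays at rate $1$ and leads to the sink.

With time $u/\mu$ remaining, waiting once and then stopping gains $D(u)/\mu$ over stopping now, where

$$D(u)=\frac{1-e^{-u}}{e-1}-ue^{-u}.$$

The function $D$ is negative on $(0,1)$, vanishes at $1$, and increases on $[\frac12,\infty)$, with $D'\ge c$ on $[\frac12,\frac32]$. By the Bellman equation, stopping is optimal for $u\le1$. So waiting at $u<1$, or stopping at $u>1$, contributes at least $|D(u)|/\mu$ to (1).

The threshold $u=1$ is the midpoint of the cell $I_{H-i-1}$. If the policy has chosen *stop* by the start of this cell, it has already lost at least $c$. Otherwise consider the next jump. With probability at least $c\mu$ it falls between $1/8$ and $1/4$ before the midpoint, and the same bound holds after the midpoint. A digital policy cannot distinguish these cases, and either action loses at least $c$ in one of them. Therefore

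$$R_1(K)\ge cK\min\{1,\bar\lambda\}.$$

If $\bar\lambda<300\ln(4K)$, this implies the theorem. Assume from now on that $\bar\lambda\ge300\ln(4K)$.

*Step 2. Constructing two instances.* Now set

$$b=\lfloor\bar\lambda/5\rfloor,\qquad\mu=5b,\qquad J=\min\left\{H,\left\lfloor\frac{\mu}{140\ln(4K)}\right\rfloor\right\}\ge1.$$

A *chain* is a deterministic path of $J$ blocks that ends in the sink. Each block consists of four consecutive groups of $b$ states.

| | Group 1 | Group 2 | Group 3 | Group 4 |
|---|---|---|---|---|
| Reward rate | 0 | 1 | 0 | 0 |
| Jump rate, good chain | $\mu$ | $\mu/2$ | $\mu$ | $\mu$ |
| Jump rate, bad chain | $\mu$ | $\mu$ | $\mu/2$ | $\mu$ |

Take two chains that share their first state $x_0$. The action at $x_0$ selects the chain, and later actions have no effect. In model $\mathcal M_a$, $a\in\{1,2\}$, chain $a$ is good and the other is bad. This uses $8bJ+1\le S$ states. In both chains, the duration of a block has mean $1$ and variance $7/(5\mu)$.

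*Step 3. Computing the value gap.* The bad chain has value at most $J/5$. Without the deadline, the good chain has value $2J/5$. Its exit time has mean $J\le H$ and standard deviation $\sqrt{7J/(5\mu)}\le1/10$, so the deadline removes at most $1/10$. Each wrong choice therefore costs at least $J/10$.

*Step 4. Coupling the observations.* An exponential variable with mean $m$ satisfies $\ln\mathbb Ee^{\theta(\tau-m)}\le\theta^2m^2$ for $|\theta m|\le1/2$. Doob's inequality with $\theta=\pm\mu/(14J)$ gives, along either chain,

$$\mathbb P\Big(\max_n|t_n-\mathbb Et_n|\ge\tfrac15\Big)\le2e^{-\mu/(140J)}\le\frac1{2K}.$$

Number the blocks from $0$. In block $j$, the entry time of group 2 has mean $j+\frac15$, and the exit time of group 3 has mean $j+\frac45$. Outside the event above, all jumps from that entry to that exit have the reading $j$.

Run the algorithm in both models with the same internal randomness. As long as its data agree, it selects the same chain. Give that chain the same holding times in both models, except that the times of groups 2 and 3 are exchanged in each block. This changes only jump times strictly between the entry to group 2 and the exit from group 3. So with probability at least $1/2$, the data agree in all $K$ episodes.

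On that event, every choice is wrong in one of the two models. The two expected regrets thus sum to at least $KJ/20$, and

$$R_1(K)\ge\frac{KJ}{40}\ge cK\min\left\{H,\frac{\bar\lambda}{\ln(4K)}\right\}.\qquad∎$$

### 5.3 Proof of Theorem 2

Besides Proposition 1, we need a guarantee for the final policy of Algorithm 2. Both propositions are proved in Section 5.3.1.

**Proposition 2.** *Let $\bar\lambda\ge1$ and $H\ge L+2$, and let $C_0$ be large enough. Suppose that all residuals (2) of $\mathcal M'$ under its own policy $\beta$ lie in $[-2\epsilon,2\epsilon]$. Then the final policy has true value at least $V'-2L-C$, where $V'$ is the optimal value of $\mathcal M'$.*

**Proof of (3).** Use Algorithm 1. By memorylessness, the successive records for a pair $z$ are i.i.d. Apply Bernstein's inequality to each destination and sum, using $\sum_y\theta(y|z)\le\bar\lambda$. A union bound over $z$, $y$ and sample sizes up to $KH$ shows that the true model is always a candidate, with probability at least $1-1/K$. Failure contributes at most $H$ to the regret.

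Consider an episode $k$ in which the true model is a candidate, and let $q'$ be the chosen rates. Under the basic coupling, runs that agree until $H-1$ differ in expected reward by at most $\min\{1,2\bar\lambda\}$. By optimism and Proposition 1, the regret of the episode is at most

$$C\min\{1,\bar\lambda\}+H\sum_zT_k(z)\,\|q(\cdot|z)-q'(\cdot|z)\|_1,$$

where $T_k(z)$ is the conditional expected time at $z$ in $[0,H-1]$.

An occupied pair survives to the next tick with probability at least $e^{-\bar\lambda}$. Hence

$$T_k(z)\le e^{\bar\lambda}\,\mathbb E[n_{k+1}(z)-n_k(z)\mid\text{past}].$$

Next, $q=\phi(\|\theta\|_1)\theta$ with $\phi(u)=-\ln(1-u)/u$. The Jacobian of this map has $\ell_1$ norm at most $\phi+u\phi'=1/(1-u)\le e^{\bar\lambda}$. Therefore

$$\|q(\cdot|z)-q'(\cdot|z)\|_1\le Ce^{\bar\lambda}\min\Big\{\bar\lambda,\sqrt{S\bar\lambda\iota/n_k(z)}\Big\}.$$

Each episode produces $H$ records. Separating the episodes with $n_k(z)\le H$ and applying Cauchy–Schwarz to the others gives, on every path,

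$$\sum_{k,z}(n_{k+1}(z)-n_k(z))\min\Big\{\bar\lambda,\sqrt{S\bar\lambda\iota/n_k(z)}\Big\}\le2SA\bar\lambda H+CS\sqrt{A\bar\lambda HK\iota}.$$

If $K\ge A\bar\lambda H$, the second term absorbs the first. Otherwise (3) follows from $R_1(K)\le KH$. ∎

**Proof of (4).** If $\bar\lambda\le1$, use (3) and $HS\sqrt{A\bar\lambda HK\iota}\le K\bar\lambda+H^3S^2A\iota$. So let $\bar\lambda>1$, which gives $L\le C\bar\lambda\ln\Gamma$. If $H\le L+1$, the bound is trivial. Otherwise use Algorithm 2.

Jump counts in $[0,L]$ and $(L,H]$ are observed, and are dominated by a Poisson variable with mean $\bar\lambda H$. Lemma 2 provides a statistic for $T^+(z)$ with bias at most $\epsilon^2/2$. All these statistics have second moments at most $\Gamma^C$. Take median-of-means estimates from $\Gamma^C\ln(2K)$ episodes per round. With probability at least $1-1/K$, every residual of every candidate in every round is then estimated to within $\epsilon^2$. We work on this event, on which the true model is never removed.

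We claim that the algorithm stops. Write $\vartheta=(p,m)$ for the true parameter and $\vartheta_i$ for the candidate in round $i$, so $\|\vartheta_i-\vartheta\|_2\le\Gamma^3$. Each residual has the form $\langle v,\vartheta'-\vartheta\rangle$ with $\|v\|_2\le\Gamma$. If $n=\lceil1/\epsilon\rceil$ rounds pass without stopping, there are such vectors $v_1,\dots,v_n$ with

$$|\langle v_i,\vartheta_i-\vartheta\rangle|\ge\epsilon/2,\qquad|\langle v_j,\vartheta_i-\vartheta\rangle|\le2\epsilon^2\quad(j<i).$$

Let $\Sigma_i=\epsilon^4\Gamma^{-6}I+\sum_{j<i}v_jv_j^\top$. Then $\|\vartheta_i-\vartheta\|_{\Sigma_i}^2\le4i\epsilon^4$, so $v_i^\top\Sigma_i^{-1}v_i\ge1/(16i\epsilon^2)\ge1$. The determinant of $\Sigma_i$ thus at least doubles in each round, and

$$2^n\le(1+n\Gamma^8/\epsilon^4)^{S^2A+SA}.$$

This is false for large $C_0$, which proves the claim.

At stopping, the hypothesis of Proposition 2 holds, and $V'\ge V^*(x_0,H)$ by optimism. Each later episode costs at most $2L+C$. Exploration and the failure event together cost at most $H\Gamma^C\ln(2K)$. ∎

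#### 5.3.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Choose absolute constants in this order: $\varepsilon_0$ small, $\ell$ large, $s$ large compared with $\ell/\varepsilon_0$, and $\sigma$ as in Lemma 1(iv). We construct the policy for all time.

*Step 1. The invariants.* Write $m_n=m(z_n)$, and let $f_n$ be the exponential density with mean $m_n$. The virtual history is

$$\omega_n=(z_0,\tilde\tau_0,\dots,\tilde\tau_{n-1},z_n).$$

At jump $n$, the agent draws $\tilde\tau_{n-1}$ and lets $\pi$ choose $a_n$ from the virtual history. At the start it also draws an integer $U$. Put $t_n'=t_n+U$, and note that the agent can read the cell of $t_n'$.

The clock is consulted only at *reading indices*. The first is $0$, and the one following $k$ is

$$k^+=\min\Big\{n>k:\sum_{i=k}^{n-1}m_i^2>s^2\Big\}.$$

Whether $n$ is a reading index is determined by $\omega_{n-1}$. For $k\le n<k^+$, set

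$$G_n=\prod_{i=k}^{n-1}(1+m_i\partial_t)\,\nu^\circ(\cdot-\tilde t_n),\qquad w_n=\nu\Big(\cdot-\tilde t_n+\sum_{i=k}^{n-1}m_i\Big).$$

By Lemma 1(iv), $\frac34w_n\le G_n\le\frac54w_n$. For $k\ge1$, also set

$$G_*=\nu^\circ(\cdot-\tilde t_{k-1})*f_{k-1},\qquad w_*=\nu(\cdot-\tilde t_{k-1})*f_{k-1}.$$

The operator $1+m_i\partial_t$ inverts convolution with $f_i$. So averaging $G_n$ over $\tilde\tau_{n-1}\sim f_{n-1}$ gives $G_{n-1}$ if $n>k$, and $G_*$ if $n=k\ge1$. We say that $(G_n)$ is a *martingale started at* $G_*$.

We maintain two invariants.

- **(A)** At a reading index $k\ge1$, the law of $t_k'$ given $\omega_{k-1}$ is $g=G_*+\mathcal R\zeta$, with $\|\zeta\|_{w_*}\le\varepsilon_0$.
- **(B)** For $k\le n<k^+$, the virtual history $\omega_n$ has the law of a history under $\pi$. The law of $t_k'$ given $\omega_n$ is $G_n+\mathcal R\xi_n$, with $\|\xi_n\|_{w_n}\le25$.

*Step 2. (B) holds for $k=0$.* Let $\gamma_n=\sum_jG_n(j)\delta_j$. The Fourier transform of $G_n$ is supported in $[-2/\ell,2/\ell]$. Poisson summation therefore shows that $\gamma_n$ has mass one and that $\chi*(\gamma_n-G_n)=0$.

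Draw $U\sim\gamma_0$, and for $0<n<0^+$ draw $\tilde\tau_{n-1}$ from the density

$$f_{n-1}(\tilde\tau_{n-1})\,G_n(U)/G_{n-1}(U).$$

This integrates to one by the martingale property. The ratios telescope, so the joint law of $(U,\omega_n)$ is $\gamma_n(du)\,\mathbb P^\pi(d\omega_n)$. Thus (B) holds with $\xi_n=\gamma_n-G_n$, whose norm is at most $\frac54(16+1)$ by (5).

*Step 3. (A) implies (B).* By Lemma 1(i), $g(I_j)>0$ for all $j$. Define

$$\mathcal Ph=\sum_jh(I_j)\,g(\cdot\mid I_j).$$

This operator reweights $g$ cell by cell, which is all that a digital reading allows. It fixes $g$, preserves cell masses, and increases none of our norms.

Put $\zeta_n=(G_n/G_*)\zeta$ and $u_n=G_n+\mathcal R\zeta_n$. Then $(u_n)$ is a martingale started at $g$, and $\|\zeta_n\|_{w_n}\le C\varepsilon_0$ by (5).

By Lemma 1(ii), the linear map $h\mapsto\chi*(h-\mathcal Ph)$ has norm at most $C/\ell$, in every weighted norm and in total variation. A Neumann series therefore gives a unique solution of

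$$h_n=u_n+\chi*(h_n-\mathcal Ph_n).\tag{7}$$

It satisfies $\|h_n-G_n\|_{w_n}\le C(\varepsilon_0+1/\ell)\le1/4$. In particular, $h_n(I_j)>0$ for all $j$, and $\|h_n\|_{w_n}\le3/2$. With $g$ in place of $u_n$, the solution is $g$. By linearity, $(h_n)$ is a martingale started at $g$.

If $t_k'\in I_j$, the agent draws $\tilde\tau_{n-1}$, for $k\le n<k^+$, from the density

$$f_{n-1}(\tilde\tau_{n-1})\,h_n(I_j)/h_{n-1}(I_j),$$

where the denominator is $g(I_j)$ when $n=k$. Given the current pair, the next state is independent of the holding times. So, given $\omega_{k-1}$, the joint law of $(t_k',\omega_n)$ is

$$(\mathcal Ph_n)(dt)\,\mathbb P^\pi(d\omega_n\mid\omega_{k-1}).$$

Rearranging (7) gives

$$\mathcal Ph_n=G_n+\mathcal R\xi_n,\qquad\xi_n=\zeta_n-h_n+\mathcal Ph_n.$$

This measure has mass one, and $\|\xi_n\|_{w_n}\le4$. Hence (B) holds.

*Step 4. (B) implies (A) at the next reading.* For $k\le n<k^+$, the history $\omega_n$ does not use the real times $\tau_k,\dots,\tau_n$. Given $(t_k',\omega_n)$, they are therefore independent with densities $f_k,\dots,f_n$.

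If $n+1=k^+$, then $f=f_k*\dots*f_n$ has variance above $s^2$. The law of $t_{n+1}'$ given $\omega_n$ is

$$\nu^\circ(\cdot-\tilde t_n)*f_n+\mathcal R(\xi_n*f).$$

Moreover, $w_n*f\le\frac43G_n*f\le\frac53\nu(\cdot-\tilde t_n)*f_n$. Lemma 1(iii) now gives (A), since $C\ell/s\le\varepsilon_0$. This completes the construction and proves part 1.

*Step 5. Comparing rewards.* Let $D_n=t_n'-\tilde t_n$. For $k\le n<k^+$, the law of $t_n'$ given $\omega_n$ is $\nu^\circ(\cdot-\tilde t_n)+\mathcal R(\xi_n*f_k*\dots*f_{n-1})$. Hence $\mathbb E[D_n|\omega_n]=0$. Write

$$D_n=\Big(t_k'-\tilde t_n+\sum_{i=k}^{n-1}m_i\Big)+\sum_{i=k}^{n-1}(\tau_i-m_i).$$

By (B) and Lemma 1(i), the first term has tails of order $y^{-3}$. The second has fourth moment at most $9s^4$. So $\mathbb P(|D_n|>y\mid\omega_n)\le C(1+y)^{-3}$.

It follows that $\kappa_n(y)=\mathbb E[(y-D_n)^+|\omega_n]-y^+$ satisfies

$$0\le\kappa_n(y)\le C(1+|y|)^{-2},\qquad|\kappa_n'(y)|\le C(1+|y|)^{-3}\quad\text{a.e.}\tag{8}$$

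Let $\rho(t)$ equal $r_n$ on $[t_n',t_{n+1}')$ and $r_0$ for $t<U$. With oriented integrals,

$$\int_U^T\rho=\sum_nr_n\big[(T-t_n')^+-(T-t_{n+1}')^+\big]-r_0(U-T)^+.$$

Given $\omega_n$, the time $\tau_n$ is independent of $D_n$ and has the same law as $\tilde\tau_n$. Therefore

$$\mathbb E\int_U^T\rho-J_T(\pi)=\mathbb E\sum_nr_n\big[\kappa_n(T-\tilde t_n)-\kappa_n(T-\tilde t_{n+1})\big]-\mathbb E\,r_0\kappa_0(T).$$

The derivative bound in (8) makes the right side at least $-C$. Alternatively, cancel the last term against the first one and drop the remaining positive terms. Virtual jumps have intensity at most $\bar\lambda$, so the right side is also at least

$$-C\,\mathbb E\sum_{n\ge1}(1+|T-\tilde t_n|)^{-2}\ge-C\bar\lambda .$$

Since $J_T(\pi^\Delta)=\mathbb E\int_U^{T+U}\rho$, it remains to bound $\mathbb E\int_T^{T+U}\rho$. Its absolute value is at most $\mathbb E|U|\le C$, which suffices if $\bar\lambda\ge1/s$.

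If $\bar\lambda<1/s$, then $1$ is a reading index, so $U$ affects $\rho$ only through $t_1'=U+\tau_0$. Shifting $\tau_0$ by $u$ changes its law by at most $\bar\lambda|u|$ in total variation. As $\mathbb EU=0$, this gives $|\mathbb E[U\rho(T)]|\le\bar\lambda\,\mathbb EU^2$. Given $U$, the probability of a jump of $\rho$ between $T$ and $T+U$ is at most $\bar\lambda|U|$. Hence

$$\Big|\mathbb E\int_T^{T+U}\rho\Big|\le2\bar\lambda\,\mathbb EU^2\le C\bar\lambda.\qquad∎$$

**Proof of Proposition 2.** Write $X\lesssim Y$ if $X\le\Gamma^CY$ with $C$ independent of $C_0$. Let $n_L$ be the index of the sojourn covering real time $L$, and put $Z=z_{n_L}$.

*Step 1. The blind start loses little.* First run $\beta$ with the true holding rates and the transition probabilities $p'$. The virtual history is then a run of $\pi'$ in $\mathcal M'$. Let $Q'$ be the optimal action value of $\mathcal M'$.

The virtual reward up to $\tilde t_n\wedge H$, plus $Q'(z_n,(H-\tilde t_n)^+)$, is a bounded martingale. It remains one after adding $\tau_0,\dots,\tau_n$ to the filtration, and $n_L$ is then a stopping time. Thus

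$$V'\le\mathbb E[\tilde t_{n_L}\wedge H+Q'(Z,H')].$$

The integrand lies in $[0,H]$. By the basic coupling, replacing $p'$ with $p$ changes its mean by at most $H\sum_zN(z)\|p(\cdot|z)-p'(\cdot|z)\|_1\lesssim\epsilon$. In the true model, the last residual gives $\mathbb E\tilde t_{n_L}=\sum_zN^-(z)m'(z)\le L+2\epsilon$. So for large $C_0$,

$$\mathbb E\,Q'(Z,H')\ge V'-L-1.\tag{9}$$

From now on, $(Z,H')$ keeps its law from the true model.

*Step 2. The continuation avoids inaccurate pairs.* Call $z$ *bad* if

$$\|p(\cdot|z)-p'(\cdot|z)\|_1+|m(z)-m'(z)|>\sqrt\epsilon.$$

The first two kinds of residual give $N^+(z)\le2(S+1)\sqrt\epsilon$ for each bad $z$. A pair occupied during $[L,H-1]$ is left by time $H$ with probability at least $1/(2\Gamma)$. So, in the true model, $\beta$ occupies a bad pair during $[L,H-1]$ with probability $\lesssim\sqrt\epsilon$.

Restart time at $L$, put $T=H-L-1$, and let $N$ be the index of the first bad pair. From this point $\beta$ is the blind version of $\pi''$. At pairs that are not bad, $\|q(\cdot|z)-q'(\cdot|z)\|_1\le\bar\lambda^2\sqrt\epsilon$. Hence, for any policy, the basic coupling of the true model and $\mathcal M'$ satisfies

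$$\mathbb P(\text{the runs separate by time }T\wedge t_N)\le H\bar\lambda^2\sqrt\epsilon.\tag{10}$$

It follows that the blind version of $\pi''$, run in $\mathcal M'$, has $\mathbb P(t_N\le T)\lesssim\sqrt\epsilon$. Apply Lemma 3 with $\bar n=\lceil\epsilon^{-1/8}\rceil$, and note that $\mathbb P(\tilde t_{\bar n}\le T)\le\bar\lambda H/\bar n$. We obtain $\mathbb P(\tilde t_N\le T)\lesssim\epsilon^{1/8}$. This is the probability that the timed policy $\pi''$ meets a bad pair by time $T$ in $\mathcal M'$.

*Step 3. Returning to the true model.* Count only rewards earned before the first bad pair, by setting $r_n=r(z_n)1_{\{n<N\}}$. Since $H'\le T+L+1$, Step 2 shows that in $\mathcal M'$, for large $C_0$,

$$J_T(\pi'')\ge\mathbb E\,Q'(Z,H')-L-2.$$

By Proposition 1, the digital version earns at most $C$ less. By (10), running it in the true model costs at most one more unit. Together with (9), the final policy earns at least $V'-2L-C$. ∎

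## 6 Conclusions

Square-root regret for episodic CTMDPs tolerates a clock of resolution about $K^{-1/4}$, and no polynomially coarser one. With polynomially many episodes, a clock of resolution $\Delta$ costs $\min\{H,\lambda_{\max}\Delta^2\}$ per episode, up to logarithmic factors. When $\lambda_{\max}\Delta$ and $H/\Delta$ are large, most of this cost comes from learning the rates.

Several questions remain. The bounds in Corollary 1 differ by a factor of up to $\ln K\ln\Gamma$. The lower bound uses many states, and we have not determined the answer for small $S$. It also uses that ticks are aligned with the start of the episode, as in any uniform discretization of $[0,H]$, so a clock with a random phase is a different problem. Finally, we do not know whether (4) can be attained in polynomial time.
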